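# Distribution-Free Validity and Optimality of Wasserstein-Robust Local Conditional Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Zhang, Blanchet, Delage and Ye estimate conditional statistics by minimizing the worst-case expected loss on a neighborhood of radius $\gamma$, over a type-$\infty$ Wasserstein ball of radius $\rho$. Their finite sample guarantee needs a bounded density and suffers from the curse of dimensionality. We show that the formulation carries a guarantee governed by the ratio $\rho/\gamma$. Suppose that $\rho\ge\gamma/3$ and that one observation of maximal loss is appended to the sample. Then using a given policy only where its worst-case loss is at most $\tau$ costs at most $\tau$ in expectation. This holds for all exchangeable data, in every dimension, at every sample size, and however $\gamma$ is selected. We find the exact worst case for every smaller ratio, and we extend the guarantee to optimized decisions, adaptive poisoning and arbitrary data streams.

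We then prove a converse for chance constraints, in dimension logarithmic in the sample size. Whenever a distribution-free valid rule accepts a query on monotone, distance-based local evidence, the robust formulation accepts it too, at a level larger by only a logarithmic factor. Among such rules, validity alone forces the Wasserstein ball, even when there is no adversary.

## 1 Introduction

We consider the problem of deciding, from $N$ observations of a covariate $X$ and a response $Y$, whether the loss $\ell(Y,\beta)$ of a decision $\beta$ will be small at a new covariate value $x_0$. The classical approach averages the loss over the observations nearest to $x_0$.

Without assumptions on the distribution, this average can be entirely misleading. Suppose that with probability $0.01$ the covariate is the origin and the loss is $0$. Otherwise, the covariate is uniform on a very large orthonormal family and the loss is $1$. The nearest neighbors of a typical query then all sit at the origin, so the local average reports $0$ while the true loss is $1$.

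Nguyen et al. [12] replace the average by the worst-case conditional expected loss

$$
f_\gamma(\beta)=\sup\Big\{\mathbb E_{\mathbb Q}\big[\ell(Y,\beta)\,\big|\,\|X-x_0\|\le\gamma\big]\;:\;\mathbb W_\infty(\mathbb Q,\widehat{\mathbb P})\le\rho,\ \ \mathbb Q(\|X-x_0\|\le\gamma)>0\Big\},\tag{1}
$$

where $\widehat{\mathbb P}$ is the empirical distribution, and they minimize it over $\beta$. Their guarantee [12, Proposition 3.1] asks the ball to contain the true distribution. For $(X,Y)\in\mathbb R^{n}\times\mathbb R^m$, it requires a density bounded above and below, and a radius at least of order $N^{-1/(n+m)}$. Their image experiments have $n=784$ and $N\le500$, with $\rho$ a fixed fraction of a data-driven $\gamma$.

This leaves two questions. What does (1) guarantee in that regime? And is the Wasserstein ball one modeling choice among many, or is it necessary?

**Contributions.** We answer both questions.

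1. We give a finite sample guarantee for (1) that assumes only exchangeability and allows any data-driven radius. Its constant is exact in every normed space (Theorem 3.1). The nominal level is respected if and only if $\rho/\gamma\ge1/3$. In Euclidean spaces, a dimension-free multiple of it is respected if and only if $\rho/\gamma>3-2\sqrt2$.
2. We extend the guarantee to optimized decisions, including the conditional mean estimator of [12], and to quantiles and non-random streams. For chance constraints, we also allow an adversary who inspects and then poisons the sample (Theorem 3.2 to Theorem 3.5).
3. We prove that (1) is nearly the least conservative valid local rule for chance constraints, **on each individual data set** (Theorem 4.3). The comparison loses a logarithmic factor, and we show that this factor is sharp up to a doubly logarithmic one.

**Related work.** Conditional distributionally robust optimization (DRO) is developed further in [4, 6, 7, 13, 21]. The finite sample guarantees we know in this literature assume smoothness or a density, and they deteriorate with the covariate dimension. Gao [8] removes the curse of dimensionality for unconditional Wasserstein DRO. Van Parys, Mohajerin Esfahani and Kuhn [18] show that relative entropy DRO is the least conservative unconditional predictor with a prescribed decay rate of disappointment. Theorem 4.3 is a local, finite sample result in that spirit, and it singles out a Wasserstein ball.

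Our guarantees average over the query, as in conformal prediction [20]. Nontrivial distribution-free guarantees conditional on $X=x_0$ are impossible in general [3]. The device of appending a maximal loss comes from conformal risk control [2]. Guan [9] shows that uncorrected local quantiles can undercover arbitrarily badly, and repairs them by recalibration. Hore and Barber [10] repair them by randomizing the query. We show that the ambiguity set of [12] already makes the repair.

Our covering lemma adapts the Vitali–Besicovitch selection used for maximal operators [1, 17], where the dilation factor $2$ also appears. The trees in our lower bound are finite relatives of Preiss's construction [15], which underlies the inconsistency of nearest neighbors in infinite dimension [5, 14]. Those works build one bad distribution. We build a distribution that imitates a prescribed data set.

**Notations.** We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$ and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$. Balls are closed, and observations are counted with multiplicity. All losses and rules are assumed measurable. Proofs are in the Appendix.

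## 2 Local Conditional Certificate using Type-$\infty$ Wasserstein Ambiguity Set

Covariates lie in a separable normed space $E\neq\{0\}$ and may be perturbed anywhere in $E$. This covers separable metric spaces, which embed isometrically in such spaces. The loss takes values in $[0,1]$.

We fix the ratio $\rho/\gamma=\lambda\in[0,1)$ and put

$$
r=\gamma-\rho,\qquad c=\frac{1+\lambda}{1-\lambda},\qquad\text{so that}\quad\gamma+\rho=cr .
$$

Thus $\lambda=1/3$ corresponds to $c=2$, and $\lambda=3-2\sqrt2$ to $c=\sqrt2$. Given data $(x_i,y_i)_{i\in[N]}$ and a query $x_0$, let $d_i=\|x_i-x_0\|$. As in [12], define

$$
\mathcal I_1=\{i\in[N]:d_i\le r\},\qquad \mathcal I=\{i\in[N]:d_i\le cr\}.
$$

**Definition 2.1 (Certificate).** The certificate of a decision $\beta$ at $x_0$ is

$$
F_\gamma(\beta)=\max_{\mathcal I_1\subseteq A\subseteq\mathcal I}\ \frac{1+\sum_{i\in A}\ell(y_i,\beta)}{1+|A|}.
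$$

An important case is a chance constraint. Here the loss is $\mathbf 1\{y\in S\}$ for a nonempty proper set $S$ of responses. We call an observation *violating* if $y_i\in S$ and *safe* otherwise, and we count

$$
a(s)=1+\#\{i\text{ violating}:d_i\le s\},\qquad b(s)=\#\{i\text{ safe}:d_i\le s\}.
$$

The next result connects $F_\gamma$ to (1). Its first part is a variant of [12, Theorem 2.3].

**Proposition 2.2 (Reformulation).**

(i) $F_\gamma(\beta)$ is the value of (1) when an observation of loss $1$ is appended at $x_0$ and only covariates are perturbed. If $\mathcal I\ne\emptyset$, then $F_\gamma(\beta)\le f_\gamma(\beta)+1/(1+|\mathcal I_1|)$.

(ii) For $\tau\in(0,1)$, we have $F_\gamma(\beta)\le\tau$ if and only if

$$
(1-\tau)+\sum_{i\in\mathcal I}\big(\ell(y_i,\beta)-\tau\big)_+\le\sum_{i\in\mathcal I_1}\big(\tau-\ell(y_i,\beta)\big)_+ .\tag{2}
$$

(iii) For a chance constraint, $F_\gamma=a(cr)/\big(a(cr)+b(r)\big)$.

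By (i), every validity bound below also holds for the certificate $f_\gamma+1/(1+|\mathcal I_1|)$, whatever cost is charged for moving responses.

The geometry of $E$ enters through a single number.

**Definition 2.3 (Packing number).** Let $K\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of finite subsets of the unit ball of $E$ whose pairwise distances all exceed $c$.

**Proposition 2.4 (Value of $K$).** We have $K=1$ if and only if $c\ge2$. If $E$ is a Hilbert space and $c>\sqrt2$, then $K<c^2/(c^2-2)$. If $E$ is a Hilbert space and $c\le\sqrt2$, then $K\ge1+\dim E$.

For example, $\rho=\gamma/4$ gives $K\le3$ in every Euclidean space.

## 3 Probabilistic Theoretical Properties

Unless stated otherwise, $(X_i,Y_i)_{i=0}^N$ are exchangeable, the query is $X_0$, and the other pairs form the data. The radius $\widehat\gamma$ is an arbitrary function of the data and the query. It may be a nearest neighbor radius, a cross-validated radius, or the radius that minimizes the certificate.

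We begin with a fixed decision and omit $\beta$ from the notation. This includes any policy trained on separate data, because we may regard $(X,Y)$ as the response.

**Theorem 3.1 (Finite sample guarantee).** For every $\tau\in(0,1)$,

$$
\mathbb E\big[\ell(Y_0);\,F_{\widehat\gamma}\le\tau\big]\le\frac{K\tau}{1+(K-1)\tau},\tag{3}
$$

where the right side is read as $1$ if $K=\infty$. If $\ell$ takes both values $0$ and $1$, then the right side is the supremum of the left side over all $N$ and all i.i.d. laws, even for a constant radius.

If $\rho\ge\gamma/3$, the bound is exactly $\tau$. In that case, if $\widehat\gamma\le\bar\gamma$, then every Borel set $C\subseteq E$ satisfies

$$
\mathbb E\big[\ell(Y_0);\,F_{\widehat\gamma}\le\tau,\ X_0\in C\big]\le\tau\,\mathbb P\big(\operatorname{dist}(X_0,C)\le\bar\gamma\big).\tag{4}
$$

No correction is needed for searching over the radius. Inequality (4) shows that the guarantee holds on every region, up to the resolution $\bar\gamma$.

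When the decision is also chosen from the data, some slack is unavoidable. For instance, let $\ell(y,\beta)=\mathbf 1\{y=\beta\}$ with $Y=X$ atomless. The decision $\beta=X_0$ has zero loss on the sample and unit loss at the query. The slack we need is controlled by the following relation: two decisions $\beta,\beta'$ are *compatible* if $\beta=\beta'$, or if some response has loss below $\tau$ under both.

**Theorem 3.2 (Optimized decisions).** Let $K<\infty$ and $\tau\in(0,1)$. Suppose that $\underline\ell(y,\beta)\le\ell(y,\beta')$ for all $y$ and all compatible $\beta,\beta'$. Suppose also that $w(y)\ge(\tau-\ell(y,\beta))_+$ for all $y$ and $\beta$, which is always true for $w\equiv\tau$. Then for any data-driven $\widehat\beta$, any $\widehat\gamma\le\bar\gamma\le\infty$ and any Borel set $C$,

$$
\mathbb E\Big[\big(\underline\ell(Y_0,\widehat\beta)-\tau\big)_+;\ F_{\widehat\gamma}(\widehat\beta)\le\tau,\ X_0\in C\Big]\le K\,\mathbb E\big[w(Y_0);\ \operatorname{dist}(X_0,C)\le\bar\gamma\big].
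$$

**Corollary 3.3.** Let $K<\infty$ and $\tau\in(0,1)$.

(i) Classification: if $\ell(y,\beta)=\mathbf 1\{y\ne\beta\}$, then for any number of classes,

$$
\mathbb P\big(Y_0\neq\widehat\beta,\ F_{\widehat\gamma}(\widehat\beta)\le\tau\big)\le K\tau/(1-\tau).
$$

(ii) Conditional mean estimation: if responses and decisions lie in a set of diameter at most $1$ in a normed space, and $\ell(y,\beta)=\|y-\beta\|^2$, then

$$
\mathbb E\big[\|Y_0-\widehat\beta\|^2;\ F_{\widehat\gamma}(\widehat\beta)\le\tau\big]\le\big(2+\sqrt{K+1}\big)^2\tau .
$$

Part (ii) applies to the minimizer of (1). For $\rho\ge\gamma/3$, it depends on neither the covariate dimension nor the response dimension.

With a constant radius, we can answer every query, or we can drop the probabilistic assumption altogether.

**Proposition 3.4 (Constant radius).** Let $K<\infty$, $\tau\in(0,1)$, and let $\gamma$ be fixed.

(i) Conditional quantile estimation: let $Y$ be real. Let $\widehat q$ be the smallest $t$ for which the chance constraint $S=(t,\infty)$ has $F_\gamma\le\tau$, with $\widehat q=\infty$ if there is none. Then $\mathbb P(Y_0>\widehat q)\le K\tau/(1-\tau)$.

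(ii) Arbitrary streams: let $(x_t,y_t)_{t\in[T]}$ be any sequence. Let $F^{(t)}$ be the certificate of a fixed decision at $x_t$, computed from the earlier observations. Then

$$
\sum_{t\in[T]}\ell(y_t)\,\mathbf 1\{F^{(t)}\le\tau\}\le K\tau T .
$$

We next allow an adversary to inspect the sample. Fix a chance constraint and write $p(x_0)=\min_{\gamma\ge0}F_\gamma$. An *$\eta$-corruption* of a data set is any data set of the same size that retains all but at most $\eta N$ of its violating observations. In particular, the adversary may relocate every safe observation.

**Theorem 3.5 (Adaptive poisoning).** Let the data be i.i.d. from $\mathbb P$. Let $\alpha,\delta\in(0,1)$, and suppose that $\theta=K\alpha/(1-\alpha)\le1$. With probability at least $1-\delta$ over the data, the function $p$ computed from every $\eta$-corruption satisfies

$$
\mathbb P\big(Y\in S,\ p(X)\le\alpha\big)\le32\,\theta\log\frac{3e}{\theta}+6\eta+\frac{16\log(2/\delta)}{N},
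$$

where $(X,Y)$ is a fresh draw from $\mathbb P$.

No dimension-free bound of this kind holds in Euclidean space when $c\le\sqrt2$. Let every observation be violating, with $X$ uniform on the $M$ vertices of a regular simplex. Replacing $\lceil1/\alpha\rceil$ observations by safe ones at the center makes the left side at least $1-N/M$.

## 4 Optimality among Local Rules

The certificate charges for violations out to radius $cr$, but it credits safe observations only out to radius $r$. It can therefore be much larger than the local frequency of violations. We now show that this price is necessary.

Fix $N$ and a chance constraint. A *rule* maps a data set of size $N$ and a query to acceptance or rejection. It is *valid at level $\alpha$* if every exchangeable law satisfies

$$
\mathbb P\big(Y_0\in S,\ \text{the rule accepts}\big)\le\alpha .
$$

By Theorem 3.1, the rule "accept if $p(x_0)\le\alpha$" with $\rho=\gamma/3$ is valid at level $\alpha$.

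**Definition 4.1 (Local evidence).** Let a data set and a query have counts $a,b$. A rule *accepts them on the evidence within radius $H$* if it accepts every data set and query whose counts $a',b'$ satisfy

$$
a'(s)\le a(s)\quad\text{and}\quad b'(s)\ge b(s)\qquad\forall s\in[0,H].\tag{5}
$$

In words, the acceptance rests on distances to the query and ignores observations beyond $H$. It also survives when violating observations move away or safe ones move closer.

**Example 4.2 (Standard local rules).** Every acceptance by each of the following rules is of this kind.

- Accept if $\sum_i\varphi(d_i)(\mathbf 1\{y_i\in S\}-t)\le-u$, where $t\in[0,1]$, $u\ge0$, and the kernel $\varphi$ is nonincreasing and vanishes beyond $H$. This thresholds a Nadaraya–Watson estimate, with a safety margin.
- Accept if at most $v<k$ of the $k$ nearest neighbors are violating, with ties broken against acceptance. Here $H$ is the distance to the $(k-v)$-th nearest safe observation.
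- Accept if $F_\gamma\le t$, for any ratio $\lambda$. Here $H=\gamma+\rho$.
- Accept if at least one rule in a given family of such rules accepts.

**Theorem 4.3 (Instance optimality).** Assume one of the following settings.

(a) $E=(\mathbb R^n,\|\cdot\|_\infty)$ with $n\ge\log_2(N+1)$, and $\rho/\gamma=1/3$.

(b) $E=(\mathbb R^n,\|\cdot\|_2)$ with $n\ge2N$, and $\rho/\gamma=3-2\sqrt2$.

(c) $E=(\mathbb R^n,\|\cdot\|_2)$ with $n\ge C_\lambda\log(N+1)$, and $\rho/\gamma=\lambda<3-2\sqrt2$. The constant $C_\lambda$ depends only on $\lambda$.

Suppose that a rule is valid at level $\alpha$ and accepts some data set and query on the evidence within radius $H$, where $b(H)\le N/2$. Then, on that same data set and query, there is a $\gamma$ with $\gamma+\rho\le H$ such that

$$
F_\gamma\le8\,\alpha\,\log_2\big(2a(H)\big).
$$

If the rule is assumed valid only for i.i.d. laws, the conclusion holds with $900$ in place of $8$, provided that $b(H)\le N/8$.

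In setting (a), Theorems 3.1 and 4.3 concern the same ratio. The robust rule is exactly valid, and up to a logarithmic change of level it accepts everything that any valid rule accepts on local evidence. The competing rule may even be designed for the data set at hand. In Euclidean space, the two theorems meet at $3-2\sqrt2$: dimension-free validity holds strictly above this ratio, and the comparison holds at it.

The logarithm involves only the number of nearby violations. It cannot be removed.

**Proposition 4.4 (Necessity of the logarithm).** Let $\rho/\gamma=1/3$, let $L\ge2$ and $m\ge1$ be integers, and let $N=2mL^L$. There is a rule, valid at level $\alpha=2/(mL)$, that accepts some data set and query on the evidence within a radius $H$, where

$$
a(H)=L^L,\qquad b(H)=N/2,\qquad p(x_0)\ge\alpha L/4 .
$$

Here $L$ is of order $\log a(H)/\log\log a(H)$.

Theorem 4.3 concerns indicator losses and the rules of Definition 4.1. It makes no claim about procedures that use more of the geometry than the distances to the query, such as partitioning or the methods of [9, 10].

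## Appendix A. Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 2.2.** Write $\ell_i=\ell(y_i,\beta)$. A distribution in the type-$\infty$ ball spreads the mass of each observation over points within distance $\rho$ of it. Let $u_i$ be the fraction of the mass of observation $i$ that ends within $\gamma$ of $x_0$.

The triangle inequality forces $u_i=1$ on $\mathcal I_1$ and for the appended observation. It forces $u_i=0$ outside $\mathcal I$. For $i\in\mathcal I\setminus\mathcal I_1$, every $u_i\in[0,1]$ is possible, because $x_i\ne x_0$ can be moved radially inward or outward.

If only covariates move, the conditional expected loss is $(1+\sum_iu_i\ell_i)/(1+\sum_iu_i)$. This is monotone in each $u_i$ when the others are fixed. It is therefore maximized at a binary vector, and the maximum is $F_\gamma(\beta)$.

Without the appended observation, the same radial moves show that $|A|^{-1}\sum_{i\in A}\ell_i\le f_\gamma(\beta)$ for every nonempty $A$ between $\mathcal I_1$ and $\mathcal I$. The ratio in Definition 2.1 is then at most $f_\gamma(\beta)+1/(1+|A|)$. This bound is also true for $A=\emptyset$, so (i) follows.

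For (ii), note that $F_\gamma(\beta)\le\tau$ means $(1-\tau)+\sum_{i\in A}(\ell_i-\tau)\le0$ for all admissible $A$. The left side is largest for $A=\mathcal I_1\cup\{i\in\mathcal I:\ell_i>\tau\}$, which gives (2).

For (iii), the maximizing set consists of $\mathcal I_1$ and all violating observations in $\mathcal I$. ∎

**Proof of Proposition 2.4.** The unit ball has diameter $2$, attained by antipodal points. This proves the first claim.

The Hilbert space bound is Rankin's [16]. If $k\ge2$ points $u_i$ of the unit ball have pairwise distances above $c$, then

$$
k(k-1)c^2<\sum_{i,j}\|u_i-u_j\|^2=2k\sum_i\|u_i\|^2-2\Big\|\sum_iu_i\Big\|^2\le2k^2 .
$$

Hence $k(c^2-2)<c^2$.

Finally, a regular simplex with $k$ unit vertices lies in dimension $k-1$ and has edge length $\sqrt{2k/(k-1)}>\sqrt2$. ∎

### A.2 Proofs of Section 3

All validity results rely on the following deterministic lemma.

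**Lemma A.1 (Grouping).** Let $(x_i)_{i\in V}$ be a finite family in $E$. Suppose that each $i$ in a subset $G\subseteq V$ has a radius $r_i\ge0$ and a set

$$
W_i\subseteq\{j\in V:\|x_j-x_i\|\le r_i\}.
$$

Fix any order on $G$ along which the radii are nonincreasing. Then $G$ can be partitioned into groups $G_i$, each indexed by its first element $i$, called its leader, so that:

1. every $j\in G_i\setminus\{i\}$ satisfies $\|x_j-x_i\|\le cr_i$ and $W_j\cap W_i\ne\emptyset$;
2. every element of $V$ belongs to $W_i$ for at most $K$ leaders $i$.

*Proof.* Take the first ungrouped $i$ as a leader. Add to its group every ungrouped $j$ that satisfies the two conditions in 1. Repeat until $G$ is exhausted.

To prove 2, suppose that $v\in W_i$ for at least two leaders. If $i$ precedes $j$ among these leaders, then $j$ did not join $G_i$, and so $\|x_i-x_j\|>cr_i$. In particular $r_j>0$, since otherwise $x_j=x_v$ would lie within $r_i$ of $x_i$. Thus all these leaders have positive radii, and the vectors $u_i=(x_i-x_v)/r_i$ lie in the unit ball. With $t=r_j/r_i\in(0,1]$,

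$$
c<\|u_i-tu_j\|\le(1-t)\|u_i\|+t\|u_i-u_j\|\le(1-t)c+t\|u_i-u_j\| .
$$

Therefore $\|u_i-u_j\|>c$ for every pair, and there are at most $K$ such leaders. ∎

**Proof of Theorem 3.2.** Fix a realization $(x_i,y_i)_{i\in V}$, where $V=\{0,\dots,N\}$. For each $i$, run the procedure after exchanging observations $0$ and $i$. Let $r_i\le\bar\gamma$ be the resulting inner radius, $\beta_i$ the decision and $F_i$ the certificate. Define

$$
G=\{i:F_i\le\tau,\ x_i\in C\},\qquad W_i=\{j\ne i:\|x_j-x_i\|\le r_i,\ \ell(y_j,\beta_i)<\tau\},
$$

and apply Lemma A.1.

Let $i$ be a leader and $j\in G_i\setminus\{i\}$. Since $W_i$ meets $W_j$, the decisions $\beta_i$ and $\beta_j$ are compatible, and so $\underline\ell(y_j,\beta_j)\le\ell(y_j,\beta_i)$. Moreover, $j$ belongs to the set $\mathcal I$ of the query $x_i$. The leader itself satisfies $\underline\ell(y_i,\beta_i)\le1$. Inequality (2) at the query $x_i$ now gives

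$$
\sum_{j\in G_i}\big(\underline\ell(y_j,\beta_j)-\tau\big)_+\le(1-\tau)+\sum_{j\in G_i\setminus\{i\}}\big(\ell(y_j,\beta_i)-\tau\big)_+\le\sum_{j\in W_i}w(y_j).
$$

Every $j\in W_i$ satisfies $\operatorname{dist}(x_j,C)\le\bar\gamma$. Summing over the leaders and using property 2, we obtain

$$
\sum_{j\in G}\big(\underline\ell(y_j,\beta_j)-\tau\big)_+\le K\sum_{j\in V}w(y_j)\,\mathbf 1\{\operatorname{dist}(x_j,C)\le\bar\gamma\}.\tag{6}
$$

By exchangeability, on each side every index contributes the same expectation as index $0$. Taking expectations and dividing by $N+1$ completes the proof. ∎

**Proof of Theorem 3.1.** The upper bound is trivial for $K=\infty$, so let $K<\infty$. Write $\ell=\ell(Y_0)$, and let $q$ be the left side of (3). We apply Theorem 3.2 with a single decision, $\underline\ell=\ell$ and $w=(\tau-\ell)_+$. We also use the identities

$$
\ell=\min\{\ell,\tau\}+(\ell-\tau)_+,\qquad\min\{\ell,\tau\}+(\tau-\ell)_+=\tau .\tag{7}
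$$

With $C=E$, these give $q\le\tau+(K-1)\mathbb E(\tau-\ell)_+$. Since $(\tau-\ell)_+\le\tau(1-\ell)$ and $\mathbb E\ell\ge q$, it follows that

$$
q\le\tau+(K-1)\tau(1-q),
$$

which is (3). For (4), take $K=1$ and a general $C$, and bound the contribution of $\min\{\ell,\tau\}$ by its expectation on the event $\{\operatorname{dist}(X_0,C)\le\bar\gamma\}$.

For sharpness, take a finite $k\le K$ and points $u_1,\dots,u_k$ of the unit ball with pairwise distances above $c$. Fix any $0<q<k\tau/(1+(k-1)\tau)$. Put mass $q/k$ with loss $1$ at each $u_i$, and mass $1-q$ with loss $0$ at the origin. Use the constant radius $r=1$. By Proposition 2.2(iii) and the law of large numbers, the certificate at each $u_i$ converges almost surely to

$$
\frac{q/k}{q/k+1-q}<\tau .
$$

The left side of (3) therefore tends to $q$ as $N\to\infty$. Take the supremum over $q$ and $k$. ∎

**Proof of Corollary 3.3.** Apply Theorem 3.2 with $C=E$ and $w\equiv\tau$. In (i), compatible decisions are equal, so we may take $\underline\ell=\ell$.

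In (ii), compatible decisions are within $2\sqrt\tau$ of each other, so we may take $\underline\ell(y,\beta)=(\|y-\beta\|-2\sqrt\tau)_+^2$. Theorem 3.2 yields

$$
\mathbb E\big[\underline\ell(Y_0,\widehat\beta);\ F_{\widehat\gamma}(\widehat\beta)\le\tau\big]\le(K+1)\tau,
$$

and Minkowski's inequality gives the claim. ∎

**Proof of Proposition 3.4.** All radii are equal, so Lemma A.1 permits any order.

(i) As a function of $t$, the certificate is a right-continuous step function that equals $1$ for all sufficiently negative $t$. Hence $\widehat q$ is well defined. Let $q_i$ be its value when observation $i$ is the query. Order $G=\{i:y_i>q_i\}$ by increasing $q_i$, and set

$$
W_i=\{j\ne i:\|x_j-x_i\|\le r,\ y_j\le q_i\}.
$$

Every $j\in G_i$ satisfies $y_j>q_j\ge q_i$ and lies within $cr$ of $x_i$. Proposition 2.2(iii) therefore gives $(1-\tau)|G_i|\le\tau|W_i|$. Summing over the leaders gives $(1-\tau)|G|\le K\tau(N+1)$, and exchangeability yields the claim.

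(ii) Order $G=\{t:F^{(t)}\le\tau\}$ from latest to earliest, and set

$$
W_t=\{j<t:\|x_j-x_t\|\le r,\ \ell(y_j)<\tau\}.
$$

Every other member of a group occurred before its leader, and so belongs to the leader's data set. The derivation of (6) therefore applies and gives

$$
\sum_{t\in G}(\ell(y_t)-\tau)_+\le K\sum_{t\in[T]}(\tau-\ell(y_t))_+ .
$$

The claim follows from (7). ∎

**Proof of Theorem 3.5.** Let $\varepsilon$ be the claimed bound and $m=\lfloor\theta N\rfloor$. Denote the sample by $D$, and let $D'$ be an independent copy. Let $\mathcal U$ be the family of subsets of the $2N$ pooled observations cut out by unions of at most $m$ balls centered at pooled covariates.

*Step 1: the size of $\mathcal U$.* Suppose that $m\ge1$. There are at most $(2eN/m)^m$ sets of centers. Add the balls one at a time, in the order of the indices of their centers. Balls with a common center are nested, so the union is determined by the number of new observations that each ball contributes.

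These numbers are nonnegative integers with sum at most $2N$. They can be chosen in at most $\binom{2N+m}{m}\le(3eN/m)^m$ ways. Since $t\log(3eN/t)$ increases on $(0,N]$,

$$
\log|\mathcal U|\le2\theta N\log(3e/\theta).
$$

This also holds for $m=0$.

*Step 2: covering the errors.* Let $\widetilde D$ be any $\eta$-corruption of $D$. Let $G$ consist of the violating observations of $D'$ at which $p\le\alpha$, where $p$ is computed from $\widetilde D$.

For each $i\in G$, choose a radius $r_i$ attaining $p$. Let $W_i$ be the set of safe observations of $\widetilde D$ within $r_i$ of this query, and let $a_i\ge1$ be its count $a(cr_i)$. Then $(1-\alpha)a_i\le\alpha|W_i|$. By Lemma A.1, the sum of $a_i$ over the leaders is at most $\theta N$.

There are thus at most $m$ leaders. Their balls of radii $cr_i$ cover $G$, and together they contain at most $\theta N$ violating observations of $\widetilde D$. Hence some $U\in\mathcal U$ contains $G$ and contains at most $(\theta+\eta)N\le\varepsilon N/6$ violating observations of $D$.

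*Step 3: symmetrization, as in [19].* Let $\mathcal E$ be the event that some $U\in\mathcal U$ contains at least $\varepsilon N/2$ violating observations of $D'$ and at most $\varepsilon N/6$ violating observations of $D$.

Suppose that the conclusion fails for $D$, and fix an offending corruption. Then $|G|$ is binomial with mean above $\varepsilon N\ge8$. Chebyshev's inequality and Step 2 give $\mathbb P(\mathcal E\mid D)\ge1/2$. The conclusion therefore holds outside an event of probability at most $2\mathbb P(\mathcal E)$.

Now exchange the $i$-th observations of $D$ and $D'$ with probability $1/2$, independently over $i$. This preserves their joint law and the family $\mathcal U$. Fix the pooled observations and a set $U\in\mathcal U$ with $v$ violating members.

For $U$ to cause $\mathcal E$, we need $v\ge\varepsilon N/2$, and the count in $D'$ must exceed the count in $D$ by at least $v/2$. This difference is a sum of at most $v$ independent random signs. By Hoeffding's inequality, the probability is at most $e^{-v/8}\le e^{-\varepsilon N/16}$. A union bound gives

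$$
2\mathbb P(\mathcal E)\le2\exp\big(2\theta N\log(3e/\theta)-\varepsilon N/16\big)\le\delta .\qquad∎
$$

### A.3 Proofs of Section 4

We use complete binary trees whose leaves have level $0$ and whose root has level $J$.

**Lemma A.2 (Tree placement).** Assume one of the settings of Theorem 4.3. Let $2^J\le N+1$ and $0=h_0\le h_1\le\dots\le h_J$. The nodes can be placed in $E$, not necessarily at distinct points, so that:

1. each leaf is within $h_j$ of its ancestor of level $j$;
2. two leaves whose lowest common ancestor has level $j$ are at least $ch_j$ apart.

*Proof.* In setting (a), identify a node of level $j$ with signs $(\sigma_{j+1},\dots,\sigma_J)$. Place it at

$$
(0,\dots,0,\sigma_{j+1}h_{j+1},\dots,\sigma_Jh_J)\in\mathbb R^J\subseteq\mathbb R^n .
$$

The two distances are $h_j$ and $2h_j$.

In setting (b), assign orthonormal vectors $e_u$ to the non-root nodes, of which there are at most $2N$. Place the root at the origin. Place a node $u$ of level $j$ at the position of its parent plus $(h_{j+1}^2-h_j^2)^{1/2}e_u$. The two distances are $h_j$ and $\sqrt2h_j$.

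In setting (c), we use the Johnson–Lindenstrauss lemma [11]. For $\epsilon\in(0,1)$, any $M$ Euclidean points can be mapped into dimension $O(\epsilon^{-2}\log M)$ so that each distance is multiplied by a factor in $[1-\epsilon,1]$. Apply it to the placement from (b), with $1-\epsilon=c/\sqrt2$. ∎

**Proof of Theorem 4.3.** Define

$$
\kappa=\max_{0\le r\le H/c}\frac{b(r)}{a(cr)},\qquad L=1+\lfloor\log_2a(H)\rfloor .
$$

By Proposition 2.2(iii), the smallest certificate with $\gamma+\rho\le H$ equals $1/(1+\kappa)$. It suffices to prove that $8\alpha L(1+\kappa)\ge1$.

We will construct a population in which many violating observations each see evidence at least as favorable as the given data set. When $\kappa$ is small, they can share their safe neighbors so efficiently that the rule becomes invalid.

*Step 1: the scales.* Choose $H'>H$ such that no safe observation of the given data set has distance in $(H/c,H'/c]$. Put

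$$
R_j=\min\{s\ge0:a(s)\ge2^j\}\quad(0\le j<L),\qquad R_j=H'\quad(j\ge L).
$$

Then $0=R_0\le\dots\le R_{L-1}\le H$. Let $h_j=R_j/c$, and let $b_j$ be the number of safe observations with $d_i<h_{j+1}$. The sequence $b_j$ is nondecreasing, and it is constant for $j\ge L-1$. We claim that

$$
b_j\le\kappa\,2^{j+1}\qquad(0\le j<L).\tag{8}
$$

Suppose that $b_j>0$, and let $s$ be the largest distance counted in $b_j$. The choice of $H'$ gives $cs\le H$, and we also have $cs<R_{j+1}$. It follows that $a(cs)<2^{j+1}$. Indeed, this is the definition of $R_{j+1}$ when $j+1<L$, and it follows from $a(H)<2^L$ when $j+1=L$. Hence $b_j=b(s)\le\kappa\,a(cs)\le\kappa2^{j+1}$.

*Step 2: the population.* Take a tree from Lemma A.2 with these heights; we choose $J$ in Step 3. Place

- one violating observation at each leaf;
- $b_j$ safe observations at each node of level $j<\min\{J,L\}$;
- at least $b(H)$ safe observations at the root.

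Use any violating observation as the query and all other observations as data. We check that the resulting counts $a',b'$ satisfy (5). Fix $s\in[0,H]$.

For the violating count, let $j\le J$ be the largest index with $R_j\le s$. Then $j<L$, so $a(s)\ge2^j$. By property 2, every leaf within $s$ of the query descends from the query's ancestor of level $j$. There are $2^j$ such leaves, including the query itself. Thus $a'(s)\le2^j\le a(s)$.

For the safe count, let $j\le J$ now be the largest index with $h_j\le s$. If $j=J$, the root is within $s$ of the query, and $b'(s)\ge b(H)\ge b(s)$. If $j<J$, then $s<h_{j+1}$, so $b(s)\le b_j$. The ancestor of level $\min\{j,L-1\}$ is within $s$ of the query and carries $b_j$ safe observations. Again $b'(s)\ge b(s)$.

*Step 3: exchangeable laws.* Let $J\ge0$ be the smallest integer with $2^J>\alpha(N+1)$. Suppose that the population of Step 2 requires at most $N+1$ observations. Add safe observations at the root until there are exactly $N+1$, and arrange them in uniformly random order.

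This sequence is exchangeable, and the rule accepts whenever the query is violating. That event has probability $2^J/(N+1)>\alpha$, which contradicts validity. The population must therefore require more than $N+1$ observations.

For $J=0$ it requires only $1+b(H)$. Hence $J\ge1$, and so $2^J\le2\alpha(N+1)$. Level $j$ has $2^{J-j}$ nodes, so by (8) each level $j<\min\{J,L\}$ carries at most $2\kappa2^J$ safe observations. Consequently,

$$
N+1<2^J(1+2\kappa L)+b(H)\le2\alpha(N+1)(1+2\kappa L)+\frac{N+1}2 .
$$

This gives $1<4\alpha(1+2\kappa L)\le8\alpha L(1+\kappa)$, as required.

*Step 4: i.i.d. laws.* Now let $b(H)\le N/8$. We may assume that $\alpha<1/900$, since certificates never exceed $1$. Let $J\ge0$ be the smallest integer with $2^J>28\alpha N$. Then $2^J\le N+1$, so Lemma A.2 applies. Set $b_{-1}=0$ and assign

- violating mass $1/(14N)$ to each leaf;
- safe mass $4b_j/N$ to each node of level $j<\min\{J,L\}$ for which $b_j>b_{j-1}$;
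- safe mass $4b(H)/N$ to the root.

Suppose that the total mass is at most $1$, and add the remainder to the safe mass at the root. Draw the data and the query independently from this law. Condition on the query being a violating observation from a given leaf.

The number of violating data points drawn from the leaves below its ancestor of level $j$ is binomial with mean $2^j/14$. It reaches $2^j$ with probability at most $(e/14)^{2^j}$. These probabilities sum to less than $1/4$.

Next, a binomial variable $Z$ with mean at least $4k$, for an integer $k\ge1$, satisfies

$$
\mathbb P(Z<k)\le4^{k-1}\,\mathbb E\,4^{-Z}\le4^{k-1}e^{-3k}\le\tfrac14\,5^{-k}.
$$

The values $b_j$ at the levels that received safe mass are distinct positive integers. Hence the probability that one of the corresponding ancestors receives fewer than $b_j$ safe observations is at most $1/16$. The probability that the root receives fewer than $b(H)$ is at most $1/20$.

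With probability above $1/2$, none of these events occurs. The verification in Step 2 then yields (5), since a level without safe mass either has $b_j=0$ or is served by a lower ancestor with the same value of $b_j$. The rule therefore accepts a violating query with probability at least $2^J/(28N)>\alpha$, a contradiction.

So the total mass exceeds $1$. This is impossible for $J=0$, and hence $2^J\le56\alpha N$. By (8),

$$
1<\frac{2^J}{N}\Big(\frac1{14}+8\kappa L\Big)+\frac{4b(H)}N\le4\alpha+448\,\alpha\kappa L+\frac12 .
$$

It follows that $900\,\alpha L(1+\kappa)>1$. ∎

**Proof of Proposition 4.4.** Let $s_j=4^j$. Consider the rule that accepts if

$$
b(s_j)\ge mL^j,\qquad a(2s_j)\le L^j,\qquad a(\tfrac32s_j)\le L^{j-1}\qquad\forall j\in[L].
$$

To prove validity, fix $N+1$ observations. Let $G$ be the set of violating observations that are accepted when used as the query. Give each safe observation capacity $1$. In rounds $j=1,\dots,L$, let each $i\in G$ in turn distribute a charge of $m/2$ among the safe observations within $s_j$ of $x_i$.

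This can always be done within capacity. The ball in question has capacity at least $mL^j$. Charges placed in it during round $j$, including that of $i$, come from members of $G$ within $2s_j$ of $x_i$. They total at most $mL^j/2$. Charges from earlier rounds come from members of $G$ within $s_j+s_{j-1}\le\frac32s_j$ of $x_i$. They total at most $L^{j-1}\cdot Lm/2=mL^j/2$.

Comparing total charge with total capacity gives $|G|\,mL/2\le N+1$. By exchangeability, the rule is valid at level $2/(mL)$.

Now let $H=2s_L$. Place safe observations at the distances $s_j$ from a query so that $b(s_j)=mL^j$, and violating ones at the distances $2s_j$ so that $a(2s_j)=L^j$, for all $j\in[L]$. Let the remaining observations be violating and lie beyond $H$.

The rule accepts this data set on the evidence within $H$. However, $b(r)\le m\,a(2r)$ for every $r\ge0$. Therefore

$$
p(x_0)\ge\frac1{1+m}\ge\frac1{2m}=\frac{\alpha L}4 .\qquad∎
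$$
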